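\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\MA}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Region}{\mathcal{R}}
\newcommand{\Ybox}{\mathcal{Y}}
\newcommand{\PS}{\mathit{PS}}
\newcommand{\MS}{\mathit{MS}}
\newcommand{\TP}{\mathit{TP}}
\newcommand{\HR}{\mathit{HR}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Pmin}{\mathit{Pmin}}
\newcommand{\Pmax}{\mathit{Pmax}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Approximate Robust Verification of Simple Markov Automata with a Fixed Number of Parameters: Polynomial with History, NEXP-complete without}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate robust verification of parametric Markov Automata}
\institute{}
\maketitle

\begin{abstract}
A parametric Markov Automaton (pMA) satisfies a time-bounded reachability property robustly if a single scheduler meets the threshold for all valuations in a region. The existing analysis discretizes time and is exponential in the encoding of the rates and the time bound. We determine whether this cost can be avoided for \emph{simple} pMA, whose parametric rates have the form $c\cdot x$ and whose parametric distributions have the form $(x,1-x)$. Models are non-zeno, and regions are rectangular and graph-preserving.

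The answer depends on what the scheduler remembers. I) For randomized history-dependent schedulers, the optimal worst-case probability can be computed up to an additive error $\eps$ in time $(\ell/\eps)^{O(d)}$, where $\ell$ is the binary input length and $d$ the number of parameters. Each parameter may occur on any number of transitions. II) For total-time positional schedulers, for which the problem was originally posed, distinguishing a value below $1/10$ from a value above $9/10$ is NEXP-complete, already for one parameter. The approximation problem is thus solvable in polynomial time for fixed $d$ in the first case, and provably not in the second.
\end{abstract}

\section{Introduction}

\emph{Markov Automata (MA)}~\cite{EHZ10} combine nondeterministic choices, probabilistic branching and exponentially distributed delays. Since rates are rarely known exactly, van de Glind, Volk and Willemse~\cite{GVW26} recently introduced \emph{parametric Markov Automata (pMA)}. They define four ways in which a region of valuations can satisfy a time-bounded reachability property. The one a designer needs when the rates cannot be observed is the \emph{robust} relation: a single scheduler has to work for the whole region.

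Their method discretizes time~\cite{GHHKT14} and then applies parameter lifting~\cite{QDJJK16} to ever smaller subregions. This leaves two difficulties. First, the discretization uses on the order of $(\lambda t)^2/\eps$ steps for maximal rate $\lambda$, time bound $t$ and precision $\eps$. This is exponential in the input length, it is the bottleneck in their experiments, and they ask for approaches that avoid it. Second, splitting a region does not by itself decide the robust relation, because different subregions may need different schedulers.

We settle whether robust verification up to a given precision is possible in polynomial time, for a fixed number of parameters and \emph{simple} pMA. These allow rates $c\cdot x$, as in the parametric chains of~\cite{CDPKB17}, and distributions $(x,1-x)$, as in the simple parametric Markov decision processes (MDPs) of~\cite{JKPW21}. The schedulers of~\cite{GVW26} see only the current state and the elapsed time. Without parameters, this restriction is harmless~\cite{Neu10}. With one parameter, it makes the problem NEXP-complete. Once it is lifted, the problem has a fully polynomial-time approximation scheme.

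\paragraph{Related work.}
For parameter-free continuous-time MDPs, exact time-bounded reachability is decidable under Schanuel's conjecture~\cite{MSS20}. For discrete-time parametric MDPs, the complexity of parameter synthesis is studied in~\cite{JKPW21}, and schedulers that learn the parameters are computed via partially observable MDPs in~\cite{ABCKS18}.

Closest to our algorithm are two results on history-dependent schedulers in discrete time. Chatterjee et al.~\cite{CDRS25} approximate the value of multiple-environment MDPs, where finitely many valuations are listed, in doubly exponential space. Suilen and P\'erez~\cite{SP26} show that the exact threshold problem for discounted non-rectangular robust MDPs is undecidable, and that the value can be approximated. Both allow more general uncertainty than we do, and neither gives a polynomial-time scheme. As for the lower bound, NEXP-completeness is known for succinctly represented partially observable MDPs~\cite{MGLA00}. Our models are given explicitly and hide nothing but one real number.

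Several ingredients have a history. Perturbation bounds that depend only on the number of states are known for fully specified chains and games~\cite{OCi93,Sol03}. We need one for the Bayesian value, whose underlying belief space is infinite. We also use Erlang deadlines~\cite{Car98}, an argument in the spirit of sample amplification~\cite{AGSV20}, approximate counters~\cite{Mor78} and the linear program for multi-objective MDPs~\cite{EKVY08}. The lower bound uses Kozen's encoding of computations~\cite{Koz77} and amplification by read-once formulas~\cite{Val84}, as in the coin problem for narrow branching programs~\cite{BV10}.

\paragraph{Contributions.}
Theorem~\ref{thm:upper} approximates the values of all four satisfaction relations of a simple pMA under randomized history-dependent schedulers. The error is additive and the running time is polynomial for a fixed number of parameters. The main step shows that a polynomial grid of valuations is almost as hard to play against as the entire region, although a scheduler may collect exponentially many observations. Theorem~\ref{thm:lower} shows that the robust problem for total-time positional schedulers is NEXP-complete for every constant gap, with a single rate parameter.

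\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the results. Section~\ref{sec:transform} removes time from the model, and Section~\ref{sec:solve} solves the resulting problem. Section~\ref{sec:lower} treats positional schedulers and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Markov Automaton]
An \emph{MA} has a finite state space $S=\PS\sqcup\MS$, an initial state $s_0$ and a finite set $A$ of actions. A \emph{probabilistic} state $s\in\PS$ has a successor distribution for each of its enabled actions. A \emph{Markovian} state $s\in\MS$ has a rate $R(s,s')\geq0$ for each $s'\in S$.
\end{definition}
Probabilistic states are left without delay. In a Markovian state $s$, a jump to $s'$ occurs at rate $R(s,s')$. All MA are \emph{non-zeno}: however the actions are chosen, $\PS$ is left almost surely. We write $n=|S|$.

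\paragraph{Schedulers.}
A \emph{total-time positional} scheduler is a measurable map $\PS\times\mathbb{R}_{\geq0}\to A$ that picks an enabled action from the current state and the elapsed time. A \emph{randomized history-dependent} scheduler picks it measurably from the sequence of all transitions so far, their times, and a private random seed drawn at the start. The two classes are denoted by $\TP$ and $\HR$. A random choice among $\HR$ schedulers is again in $\HR$.

\paragraph{Time-bounded reachability.}
We consider the probability $Pr^{\MA_\sigma}[\diamond^{\leq t}G]$ of reaching $G\subseteq S$ within time $t$ under a scheduler $\sigma$. We may assume that the states in $G$ are Markovian and have no outgoing transitions. The infimum $\Pmin$ and the supremum $\Pmax$ of this probability are the same over $\TP$ and over $\HR$~\cite{Neu10}.

\paragraph{Distances.}
The \emph{distance} between two probability laws always means total variation distance. By Pinsker's inequality, it is at most $\sqrt{D/2}$, where $D$ is their Kullback--Leibler \emph{divergence}. Constants hidden in $O(\cdot)$ are absolute, and $\eps\in(0,1/2]$ is the reciprocal of an integer.

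\section{Simple parametric Markov Automata}\label{sec:problem}

\begin{definition}[Simple pMA]
A \emph{simple pMA} $\MA$ has $d\geq1$ parameters, each of which is either a \emph{rate parameter} or a \emph{coin parameter}. It is defined like an MA, subject to the following.
\begin{itemize}
\item Each non-zero rate $R(s,s')$ is $c$ or $c\cdot x$, with $c\in\mathbb{Q}_{>0}$ and $x$ a rate parameter.
\item Each successor distribution is either rational, or gives probabilities $x$ and $1-x$ to two distinct states, with $x$ a coin parameter.
\end{itemize}
A \emph{region} $\Region$ is a product of closed intervals with rational endpoints. They lie in $(0,\infty)$ for rate parameters and in $(0,1)$ for coin parameters.
\end{definition}
Each valuation $v\in\Region$ yields an MA $\MA[v]$, and all of them have the same graph. The valuation is fixed throughout a run and is not shown to the scheduler. We abbreviate $f^t_\sigma(v)=Pr^{\MA_\sigma[v]}[\diamond^{\leq t}G]$.

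\paragraph{Problem statement.}
An instance consists of $\MA$, $\Region$, $G$ and a rational $t>0$. Its length, with all numbers in binary, is denoted by $\ell$. For a class $C$ of schedulers, the satisfaction relations of~\cite{GVW26} correspond to the following values:
\begin{align*}
\text{(Feasibility)}\quad&\val^C_f=\inf_{\sigma\in C}\,\inf_{v\in\Region}f^t_\sigma(v),&
\text{(Angelic-aid)}\quad&\val^C_a=\sup_{\sigma\in C}\,\inf_{v\in\Region}f^t_\sigma(v),\\
\text{(Robust)}\quad&\val^C_r=\inf_{\sigma\in C}\,\sup_{v\in\Region}f^t_\sigma(v),&
\text{(Demonic)}\quad&\val^C_d=\sup_{\sigma\in C}\,\sup_{v\in\Region}f^t_\sigma(v).
\end{align*}
The property $\mathbb{P}[\diamond^{\leq t}G]\leq\theta$ holds under a relation if its value is below $\theta$, and fails if it is above $\theta$. For $\mathbb{P}[\diamond^{\leq t}G]\geq\theta$, the inequalities are reversed, $r$ is exchanged with $a$, and $f$ with $d$. Verification up to precision $\eps$ therefore amounts to approximating these values. The \emph{synthesis} problem asks to classify the valuations by comparing $\Pmin$ or $\Pmax$ with $\theta$.

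\begin{theorem}\label{thm:upper}
For a simple pMA with $d$ parameters, the four values $\val^{\HR}_\clubsuit$, $\clubsuit\in\{f,a,r,d\}$, can be computed deterministically up to an additive error $\eps$ in time $(\ell/\eps)^{O(d)}$. Within the same time, one can partition $\Region$ into boxes and compute, for each box, numbers that are within $\eps$ of $\Pmin$ and $\Pmax$ on the whole box.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1/2)$. For simple pMA, it is NEXP-complete to distinguish $\val^{\TP}_r\leq\gamma$ from $\val^{\TP}_r\geq1-\gamma$, and to distinguish $\val^{\TP}_a\geq1-\gamma$ from $\val^{\TP}_a\leq\gamma$. Hardness holds for one rate parameter, no coin parameters and no cycles of probabilistic states. It persists if the positional schedulers may randomize independently at each decision.
\end{theorem}

As $\mathrm{P}\neq\mathrm{NEXP}$, the separation between the two classes is unconditional. The running time in Theorem~\ref{thm:upper} cannot be made polynomial in $\ell/\eps$ for unbounded $d$ unless $\mathrm{P}=\mathrm{NP}$, by a standard argument. Let a model pick a random clause of a 3-CNF formula and evaluate it on flips of the coins belonging to its variables. On $[\eps,1-\eps]^d$, its demonic value is within $3\eps$ of the largest fraction of simultaneously satisfiable clauses.

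\section{Model transformations}\label{sec:transform}

In this section, we replace the pMA by a discrete-time model of polynomial size without a step bound. Section~\ref{ss:deadline} shows that the exact position of the deadline hardly matters. Section~\ref{ss:coin} uses this to replace the deadline by a random one.

\subsection{Moving the deadline}\label{ss:deadline}
For $X\subseteq\Region$ and a time bound $u$, let
\[
\rho^-(X,u)=\inf_{\sigma\in\HR}\,\sup_{v\in X}f^u_\sigma(v),\qquad
\rho^+(X,u)=\sup_{\sigma\in\HR}\,\inf_{v\in X}f^u_\sigma(v).
\]
For $X=\Region$ these are the robust and angelic-aid values, and for a single point they are $\Pmin$ and $\Pmax$. Both are non-decreasing in $u$.

\begin{lemma}\label{lem:deadline}
One can compute an integer $H\leq(\ell/\eps)^{O(1)}$ such that, for all non-empty $X\subseteq\Region$ and $0<u\leq t$,
\[
\rho^\pm\bigl(X,(1+1/H)u\bigr)\leq\rho^\pm(X,u)+\eps .
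\]
\end{lemma}
The proof is in Appendix~\ref{app:deadline}. A scheduler that has to survive longer erases one loop from its history. A scheduler that has to be faster invents one, using what it has learned about the parameters.

\subsection{Reduction to coin MDPs}\label{ss:coin}

\begin{definition}[Coin MDP]
A \emph{coin MDP} with biases $p_1,\dots,p_d\in(0,1)$ is a finite MDP with two absorbing terminal states, in which every scheduler terminates almost surely. Every other state $s$ is either a \emph{decision state}, with a rational distribution $P(s,a,\cdot)$ for each action $a$, or an \emph{$i$-coin state}. The latter moves to a state $s_{\mathsf H}$ (heads) with probability $p_i$ and to a state $s_{\mathsf T}$ (tails) otherwise.
\end{definition}
Schedulers of coin MDPs are randomized and history-dependent, and they see the outcome of every flip.

Take $H$ from Lemma~\ref{lem:deadline}, and put $t^\pm=t\,(1\pm\frac1{2H+1})$ and $K=(2H+1)^2/\eps$. Then $t^+=(1+1/H)t^-$. Let $\bar c$ be the sum of all rate coefficients, let $\bar x\geq1$ bound the rate parameters on $\Region$, and put $\Lambda=2\bar x+t\bar c\bar x^2/\eps^2$.

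The coin MDP $\D$ has states $(s,k)$ for $s\in S$ and $0\leq k\leq K$, together with auxiliary coin states, and starts in $(s_0,0)$. States with $s\in G$ are merged into the terminal \emph{goal}, and the remaining states with $k=K$ into the terminal \emph{timeout}. Probabilistic states keep their actions, with parametric distributions implemented by coin states. For Markovian $s$, the state $(s,k)$ has one action, which picks among the following with probability proportional to the weight:
\begin{itemize}
\item with weight $K/t$, a \emph{tick}, leading to $(s,k+1)$;
\item with weight $c$, for each rate $R(s,s')=c$, the state $(s',k)$;
\item with weight $\Lambda c$, for each rate $R(s,s')=c\cdot x$, a coin of bias $x/\Lambda$ that leads to $(s',k)$ on heads and to $(s,k)$ on tails.
\end{itemize}
Termination follows from non-zenoness. Let $g_\pi(v)$ be the probability of \emph{goal} under a scheduler $\pi$ of $\D$.

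\begin{lemma}\label{lem:coin}
For non-empty $X\subseteq\Region$, the numbers $\inf_\pi\sup_{v\in X}g_\pi(v)$ and $\sup_\pi\inf_{v\in X}g_\pi(v)$ are within $3\eps$ of $\rho^-(X,t)$ and $\rho^+(X,t)$, respectively.
\end{lemma}
\begin{proof}
Add to $\MA$ a Poisson process of ticks with rate $K/t$. For each rate $R(s,s')=c\cdot x$, also add idle events that occur at rate $\Lambda c$ while in $s$. The new events have parameter-free rates, so an $\HR$ scheduler can generate them from its seed and gains nothing by seeing them. The $K$-th tick has mean time $t$ and variance $t^2/K$. By Chebyshev's inequality, it falls in $[t^-,t^+]$ with probability at least $1-\eps$.

Now lower each idle rate to $(\Lambda-x)c$. Up to the $K$-th tick, and under any scheduler, the divergence of the new process from the old one is at most
\[
t\sum_{R(s,s')=c\cdot x}c\,\bigl((\Lambda-x)\ln(1-x/\Lambda)+x\bigr)\leq t\bar c\bar x^2/\Lambda\leq\eps^2 .
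\]
In the new process all total exit rates are parameter-free. Hence its sojourn times can be generated from the seed as well, and its jump chain is $\D$. So for each $\sigma$ there is a $\pi$, and for each $\pi$ there is a $\sigma$, such that
\[
f^{t^-}_\sigma(v)-2\eps\leq g_\pi(v)\leq f^{t^+}_\sigma(v)+2\eps\qquad\text{for all }v\in\Region .
\]
The claim follows from Lemma~\ref{lem:deadline} with $u=t^-$.\qed
\end{proof}

\section{Solving the problems for history-dependent schedulers}\label{sec:solve}

Fix a coin MDP $\D$ with $m$ states and initial state $s_0$, and call one of its terminals \emph{bad}. We describe valuations by their log-odds $y_i=\ln\frac{p_i}{1-p_i}$, so that a rational box of biases becomes a box $\Ybox=\prod_i[a_i,b_i]\subset\mathbb{R}^d$. The \emph{risk} of a scheduler is its probability of reaching \emph{bad}, as a function of $y$. Let $\rho(X)$ be the infimum, over all schedulers, of the supremum of the risk on $X$.

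\begin{theorem}\label{thm:coin}
For a coin MDP and a box of total binary length $\ell$, the value $\rho(\Ybox)$ can be computed up to an additive error $\eps$ in time $(\ell/\eps)^{O(d)}$.
\end{theorem}

Section~\ref{ss:perturb} proves a perturbation bound. It allows us to replace $\Ybox$ by a grid in Section~\ref{ss:grid}. Section~\ref{ss:memory} then compresses histories into polynomially many memory states.

\subsection{Perturbing a prior}\label{ss:perturb}

For a finite, compactly supported measure $\beta$ on $\mathbb{R}^d$, let $V(s,\beta)$ be the infimum of $\int g\,d\beta$ over the risks $g$ of schedulers started in $s$. A \emph{prior} is such a measure of mass one, and we write $V(\mu)=V(s_0,\mu)$. Risks are continuous and form a convex set, so Sion's minimax theorem~\cite{Sio58} gives, for compact $X$,
\begin{equation}\label{eq:minimax}
\rho(X)=\sup\{V(\mu)\mid\mu\text{ is a prior on }X\}.
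\end{equation}
As an infimum of linear functions, $V(s,\cdot)$ is positively homogeneous and superadditive: $V(s,\beta)+V(s,\beta')\leq V(s,\beta+\beta')$. In a decision state, $V(s,\beta)=\min_a\sum_{s'}P(s,a,s')V(s',\beta)$.

The risk of an individual scheduler can be exponentially sensitive to $y$, and Section~\ref{sec:lower} exploits this. The value $V$ is not, whatever the prior. Below, $\delta_{y_0}$ is the point mass at $y_0$.

\begin{lemma}\label{lem:perturb}
Fix a coordinate $i$ and a state $s$.
\begin{itemize}
\item[(a)] If $\mu^\zeta$ is the prior $\mu$ translated by $\zeta\in\mathbb{R}$ in coordinate $i$, then $V(s,\mu^\zeta)\leq e^{m|\zeta|}V(s,\mu)$.
\item[(b)] If $\alpha$ is a prior on $[y_0-\Delta,y_0+\Delta]$ for coordinate $i$, and $\nu$ is a prior for the other coordinates, then $V(s,\alpha\otimes\nu)\leq e^{m\Delta}V(s,\delta_{y_0}\otimes\nu)$.
\end{itemize}
\end{lemma}
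\begin{proof}
Exchanging heads and tails if necessary, assume $\kappa=e^\zeta\geq1$. The translation changes the bias $p=p_i$ into $p'=\kappa p/(1+(\kappa-1)p)$. We view $p$ and $p'$ as functions of the untranslated valuation.

Let $\pi$ be the following scheduler. It maintains the measure $\beta$ obtained by weighting $\mu$ with the likelihood of the flips seen so far, using $p'$ for coin $i$. In a decision state $u$, it picks the first action minimizing $\sum_{u'}P(u,a,u')V(u',\beta)$.

Let $F$ be a random set that contains each $i$-coin state independently with probability $1-1/\kappa$, and define the potential
\[
W(u,\beta)=\E\Bigl[\min_{j\in F\cup\{u\}}V(j,\beta)\Bigr].
\]
We show that $W$ does not increase along a step of $\pi$.

If $u$ is a decision state, fix $F$. For the chosen action, the average of the minima at the successors is at most $V(u,\beta)$, and at most $V(j,\beta)$ for each $j\in F$. Hence $\sum_{u'}P(u,a,u')W(u',\beta)\leq W(u,\beta)$.

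If $u$ is a coin state whose bias after the translation is $q$, we claim that
\begin{equation}\label{eq:super}
W(u_{\mathsf H},q\beta)+W(u_{\mathsf T},(1-q)\beta)\leq W(u,\beta).
\end{equation}
Condition on $F\setminus\{u\}$, which determines the minimum on the right. By superadditivity, the left side is at most $V(j,\beta)$ for each $j\in F\setminus\{u\}$. It remains to bound it by $\int g\,d\beta$ for every risk $g$ from $u$. Let $g_{\mathsf H},g_{\mathsf T}$ be the risks of the two continuations of the underlying scheduler. If $u$ belongs to a coin other than $i$, then $g=qg_{\mathsf H}+(1-q)g_{\mathsf T}$ and the bound is immediate. Otherwise $q=p'$ and $g=pg_{\mathsf H}+(1-p)g_{\mathsf T}$. Bound the first minimum in~\eqref{eq:super} using $g$ when $u\in F$, and using $g_{\mathsf H}$ when $u\notin F$. The left side is then at most the $\beta$-integral of
\[
p'\Bigl(\frac{g_{\mathsf H}}{\kappa}+\Bigl(1-\frac1\kappa\Bigr)g\Bigr)+(1-p')g_{\mathsf T}
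=\frac{pg_{\mathsf H}+(\kappa-1)pg+(1-p)g_{\mathsf T}}{1+(\kappa-1)p}=g .
\]
This proves~\eqref{eq:super}.

For a history $\omega$ of $\pi$ from $s$, let $u_\omega$ be its last state, $\beta_\omega$ its measure, and $c_\omega$ the product of its parameter-free probabilities. Under $\mu^\zeta$, its probability is $c_\omega$ times the mass of $\beta_\omega$. By induction on $k$, the sum of $c_\omega W(u_\omega,\beta_\omega)$ over the histories of length $k$ is at most $W(s,\mu)\leq V(s,\mu)$. Since $F$ is empty with probability at least $\kappa^{-m}$, the number $W(\mathit{bad},\beta)$ is at least $\kappa^{-m}$ times the mass of $\beta$. So $\pi$ reaches \emph{bad} within $k$ steps with probability at most $\kappa^mV(s,\mu)$, for every $k$. This gives (a).

For (b), take $\mu=\delta_{y_0}\otimes\nu$. A flip of coin $i$ then multiplies $\beta$ by a scalar. By homogeneity, $\pi$ is the same scheduler for all $\zeta$, and we can average its bound over $y_0+\zeta\sim\alpha$.\qed
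\end{proof}

\subsection{A polynomial grid suffices}\label{ss:grid}

For rational $w\in(0,1)$, let $\Gamma_i=\{a_i+j\ln(1+w)\mid j\in\mathbb{N}\}\cap[a_i,b_i]$ and $\Gamma=\prod_i\Gamma_i$. Grid points have rational biases, and their spacing is between $w/2$ and $w$.

\begin{lemma}\label{lem:grid}
One can compute a rational $w$ with $1/w\leq(m/\eps)^{O(1)}$ and $w\leq\eps/m$ such that $\rho(\Gamma)\leq\rho(\Ybox)\leq\rho(\Gamma)+O(d\eps)$.
\end{lemma}
Lemma~\ref{lem:perturb} does not allow us to round a prior to the grid directly. The rounding error is not a fixed translation, and it need not be independent of the other coordinates. We first add noise to the prior, which is justified by part (a). The noise makes the low-order digits of $y_i$ nearly independent of everything else, and part (b) then allows us to discard them. Appendix~\ref{app:grid} gives the proof.

\subsection{Compressing the history}\label{ss:memory}

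We group the flips of each coin $i$ into \emph{rounds}. The first half of a round lasts up to and including the first heads. The second half lasts up to and including the next tails. The outcome that ends the current half is a \emph{success}. Its probability $q$ is $p_i$ in first halves and $1-p_i$ in second halves.

A round may contain exponentially many flips, so we count them approximately. Put $N=\lceil100/(\eps w^2)\rceil$, $\eta=\eps^2/N^2$ and
\[
E_0=0,\qquad h_k=\max(1,\eta E_k),\qquad E_{k+1}=E_k+h_k .
\]
Let $q_{\min}$ be the least success probability on $\Gamma$, and let $k^*$ be the least $k$ with $q_{\min}E_k\geq2N$. Then $k^*=O(\eta^{-1}\log(N/q_{\min}))$.

The MDP $\D_1$ extends $\D$ with a memory. For each coin, it stores the number of completed halves and two counters, one for first halves and one for second halves. Suppose the counter for the current half has value $k$. Then a success is always \emph{counted}, a failure is counted with probability $1/h_k$, and a counted flip increments $k$.

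A coin is \emph{frozen} once $N$ rounds are complete or one of its counters reaches $k^*$, and its memory then stays fixed. In the first case, its \emph{estimate} is the point of $\Gamma_i$ closest to $\ln(E_{k'}/E_k)$, where $k$ and $k'$ are the counters for first and second halves. Otherwise the estimate is $a_i$. A scheduler of $\D$ can maintain this memory with its seed, so $\D$ and $\D_1$ have the same risks.

In $\D_1$, a flip is counted with probability $q+(1-q)/h_k$, and a counted flip is a success with probability
\[
\psi_k=\frac{qh_k}{1+q(h_k-1)} .
\]
The MDP $\D_2$ has the same graph as $\D_1$ and differs in two respects. Before a coin is frozen, a flip is counted with probability $1/h_k$. A counted flip is still a success with probability $\psi_k$, and all other flips are failures. After a coin is frozen, its log-odds are replaced by its estimate.

\begin{lemma}\label{lem:close}
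For every scheduler and $y\in\Gamma$, the risks in $\D_1$ and $\D_2$ differ by $O(d\eps)$.
\end{lemma}
\begin{proof}
Fix a coin and one of its counters. In both models, the flips for this counter are described by independent variables: for each $k$, the geometric waiting time until the next counted flip, and the outcome of that flip. The outcomes have the same law in both models, so we let them coincide.

Consider the indices $k$ with $qE_k<2N$, and put $\tau=2N\eta\leq w/100$. For these indices, either $h_k=1$ or $qh_k\leq\tau$. In both cases $qh_k\leq1$ and $(1-\tau)qh_k\leq\psi_k\leq qh_k$. Hence the number of successes among the first $k$ counted flips has mean between $(1-\tau)qE_k$ and $qE_k$, and variance at most $2N$. Apply Chebyshev's inequality at the least $k$ with $qE_k\geq N(1-w/20)$ and at the greatest $k$ with $qE_k\leq N(1+w/20)$. Except with probability $O(1/(Nw^2))=O(\eps)$, the $N$-th success leaves the counter at a value $k<k^*$ with $|qE_k-N|\leq Nw/20$. If this holds for both counters, then $|\ln(E_{k'}/E_k)-y_i|<w/4$. The estimate then equals $y_i$, and the flips after freezing can be coupled exactly.

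It remains to couple the waiting times. They have parameter $r=1/h_k$ in $\D_2$ and $r'=r+q(1-r)$ in $\D_1$. These agree if $h_k=1$. Otherwise the divergence of the two geometric laws is $1/r$ times that of the Bernoulli laws, and thus at most
\[
\frac{(r'-r)^2}{r\,r'(1-r')}\leq\frac{(qh_k)^2}{1-q}\leq2\tau qh_k .
\]
The sum over all $k$ with $qE_k<2N$ is at most $2\tau(2N+1)=O(\eps^2)$. So the waiting times can be coupled except with probability $O(\eps)$. A union bound over the $2d$ counters finishes the proof.\qed
\end{proof}

\begin{lemma}\label{lem:lp}
The value $\rho(\Gamma)$ of $\D_2$ is the optimum of a linear program that can be constructed in time $(\ell/\eps)^{O(d)}$.
\end{lemma}
\begin{proof}
In $\D_2$, only the outcomes of counted flips depend on $y$. A counter with value $k$ and $j$ successes contributes the factor
\[
q^j(1-q)^{k-j}\prod_{k''<k}\bigl(1+q(h_{k''}-1)\bigr)^{-1}
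\]
to the probability of a path, and all remaining factors are independent of $y$. Both $j$ and $k$ can be read off the memory. So the product of these factors is a function $L_y(\xi)$ of the final memory $\xi$. For a fixed $y^0\in\Gamma$, the risk of any scheduler $\pi$ at $y$ is therefore
\begin{equation}\label{eq:lp}
\sum_\xi\frac{L_y(\xi)}{L_{y^0}(\xi)}\,Pr^{y^0}_\pi[\text{the run ends in \emph{bad} with memory }\xi].
\end{equation}
In a finite MDP where all schedulers terminate, the achievable vectors of termination probabilities are exactly those given by non-negative solutions of the flow equations~\cite{EKVY08}. These equations have one variable per state-action pair. For each non-terminal state, they say that the outflow equals the inflow plus the initial probability. Take them for $\D_2$ at $y^0$, and minimize a common upper bound on~\eqref{eq:lp} over $y\in\Gamma$.

There are at most $((2N+1)(k^*+1)^2)^d$ memory states. Moreover $|\Gamma_i|=O(\ell/w)$, and all coefficients are rationals of polynomial length.\qed
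\end{proof}

Lemmas~\ref{lem:grid}--\ref{lem:lp} give $\rho(\Ybox)$ up to $O(d\eps)$. Rescaling $\eps$ proves Theorem~\ref{thm:coin}.

\begin{proof}[of Theorem~\ref{thm:upper}]
The coin MDP of Section~\ref{ss:coin} and its box have length $(\ell/\eps)^{O(1)}$. By Lemma~\ref{lem:coin}, the robust value is within $3\eps$ of $\rho(\Ybox)$ when \emph{goal} is bad. The angelic-aid value is within $3\eps$ of $1-\rho(\Ybox)$ when \emph{timeout} is bad. Theorem~\ref{thm:coin} approximates both.

In the same way, $\Pmin$ and $1-\Pmax$ at a valuation $y$ are within $3\eps$ of $V(\delta_y)$ for the respective bad state. Cut $\Ybox$ into boxes along the grid. By Lemma~\ref{lem:perturb}(a), $V(\delta_y)$ varies on each box by a factor of at most $e^{mdw}\leq e^{d\eps}$. At the grid corner of the box it is the value of an ordinary MDP, which we compute by linear programming. This gives the partition. The least and greatest of the computed numbers approximate $\val_f$ and $\val_d$. Rescaling $\eps$ completes the proof.\qed
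\end{proof}

\section{Total-time positional schedulers}\label{sec:lower}

We now prove the hardness part of Theorem~\ref{thm:lower}. Membership in NEXP is shown in Appendix~\ref{app:nexp}. We reduce from succinct 3SAT, which is NEXP-complete~\cite{PY86}. An instance $\Psi$ is a circuit that maps each clause index $c<2^k$ to three literals over at most $2^k$ variables.

The scheduler will spell out an exponentially long word describing an assignment. The low-order digits of the parameter select a clause to check. Its order of magnitude selects among polynomially many other checks, which make sure that the scheduler spells one well-formed word regardless of the state it is in.

\subsection{Checking an assignment with one coin}

A \emph{coin automaton} is a finite automaton that may flip one fair coin and one coin of bias $p$ on each transition. It accepts or rejects upon reading the first end marker $\$$. Words without $\$$ are not accepted.

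\begin{lemma}\label{lem:automata}
From $\Psi$ one can compute in polynomial time an integer $L$ in binary, a coin automaton $\Aut_0$ and deterministic automata $\Aut_1,\dots,\Aut_J$ over an alphabet $\Sigma$, such that the following hold.
\begin{itemize}
\item[(a)] If $\Psi$ is satisfiable, there is a word of length at most $L$, without equal adjacent letters and ending in its only $\$$, that $\Aut_1,\dots,\Aut_J$ accept and that $\Aut_0$ accepts with probability at least $1-\gamma/2$ for every $p\in[0,1]$.
\item[(b)] Otherwise, for every word accepted by $\Aut_1,\dots,\Aut_J$, there is a $p\in[1/2,2/3]$ for which $\Aut_0$ accepts it with probability at most $\gamma/2$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:automata}.

\subsection{Readers and inspectors}

Let $Q$ be the set of states of all these automata. The only states of our pMA that offer a choice are those in
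\[
Z=Q\times(\Sigma\cup\{\bot\})\times\{0,1\},
\]
and their actions are the letters of $\Sigma$. There are two absorbing states, \emph{accept} and \emph{reject}.

We first describe idealized \emph{modes}, all of which share $Z$. A mode has its own Markovian waiting states. From the waiting state for $z\in Z$, it \emph{polls} the scheduler by jumping to $z$, and then responds to the chosen letter without delay. There is a reader mode for each automaton, and an inspector mode for each $(z,z',a)\in Z^2\times\Sigma$ with $z\neq z'$. Number the modes $0,\dots,M-1$, starting with the reader of $\Aut_0$. Let $B$ be the maximum of $L+1$, $|Z|$, $|\Sigma|$, $M$ and a sufficiently large integer depending on $\gamma$. The time bound is $t=B^9$.

\paragraph{Readers.}
The reader of $\Aut_j$ starts by waiting for $(q_0,\bot,1)$, where $q_0$ is the initial state of $\Aut_j$. While waiting for $(q,a,\iota)$, it polls at rate $1$, sets the flag $\iota$ to $1$ at rate $B^{-3}$, and rejects at rate $B^{-6}$. It responds to a letter $b$ as follows.
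\begin{itemize}
\item If $b=a$, it returns to the same waiting state.
\item If $b\neq a$ and $\iota=0$, it rejects.
\item If $b\neq a$ and $\iota=1$, it feeds the \emph{previous} letter $a$ to $\Aut_j$ in state $q$. For $a=\$$, the run ends with the verdict of $\Aut_j$. Otherwise the reader waits for $(q',b,0)$, where $q'$ is the new state of $\Aut_j$, and $q'=q$ for $a=\bot$.
\end{itemize}

\paragraph{Inspectors.}
The inspector $(z,z',a)$ waits for either $z$ or $z'$, starting with $z$. It polls at rate $B^{15}$ and accepts at rate $B^{-8}$. It \emph{moves} from $z$ to $z'$ on the letter $a$, moves from $z'$ to $z$ on any other letter, and stays in the remaining cases. Each move causes rejection with probability $B^{-2}$.

\smallskip
Under any scheduler, every mode ends before time $t/2$ with probability $1-O(1/B)$.

\begin{lemma}\label{lem:modes}
If $\Psi$ is satisfiable, some $\sigma\in\TP$ makes every mode accept with probability at least $1-\gamma/2-O(1/B)$, for every $p$. Otherwise, for every total-time positional scheduler, randomized or not, some mode accepts with probability at most $\gamma/2+O(1/B)$ for some $p\in[1/2,2/3]$.
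\end{lemma}
\begin{proof}
Let $\Psi$ be satisfiable. The scheduler ignores the state and plays each letter of the word from Lemma~\ref{lem:automata}(a) for a period of length $B^4$. Afterwards it plays a letter other than $\$$ forever. An inspector moves at most $B$ times, so it rejects with probability at most $1/B$. For a reader, the following holds except with probability $O(1/B)$: in each of the first $B$ periods, it polls in the first half and its flag is set in the second half, and its rejection clock does not ring before $B^5$. It then feeds exactly the intended word to its automaton.

Now let $\Psi$ be unsatisfiable. Fix a scheduler that plays $a$ in $z$ at time $u$ with probability $\sigma(z,u)(a)$. We may assume that every inspector accepts with probability greater than $2/B$.

\emph{The scheduler nearly ignores the state.} Divide $[0,B^7)$ into $B^{12}$ cells of length $B^{-5}$. Say that $a$ is \emph{present} at $z$ in a cell if the integral of $\sigma(z,\cdot)(a)$ over the cell is at least $B^{-15}$. In every cell, some letter is present at every $z$. A cell is \emph{dirty} for $(z,z',a)$ if $a$ is present at $z$ and another letter is present at $z'$.

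Disregarding its acceptance clock, an inspector that enters a cell dirty for it moves during that cell with probability at least $1-1/e>1/2$. With $B^3$ such cells, it would accept with probability at most $1/B+(1-B^{-2}/2)^{B^3}\leq2/B$. Hence at most $B^4$ cells are dirty for any inspector, and their total length is at most $1/B$. In each other cell, exactly one letter is present, and it is the same at all $z$. Let $\chi(u)$ be this letter for $u$ in such a cell, and a fixed letter elsewhere. The probability that a reader receives an answer different from $\chi$ before time $B^7$ is at most
\[
1/B+B^{12}\,|Z|\,|\Sigma|\,B^{-15}\leq2/B .
\]
A reader survives until $B^7$ with probability at most $e^{-B}$. At a cost of $O(1/B)$, we may thus assume that it is answered by $\chi$ and ends before $B^7$.

\emph{All readers read the same word.} Divide $[0,B^7)$ into windows of length $B^2$. In the $i$-th window, some letter $a_i$ is taken by $\chi$ on a set of measure at least $B$. Except with probability $B^5e^{-B}$, the Poisson process of polls hits this set in every window. Let $w^*$ be the word $a_1a_2\cdots$ with adjacent repetitions removed. It depends only on $\sigma$.

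A \emph{block} is the time interval from a poll that shows a new letter to the next poll that shows a different one. The clock setting the flag is independent of the polls. So the first block shorter than $2B^2$ ends in rejection, except with probability $2/B$. Outside these exceptional events, every letter fed to the automaton comes from a block that contains a full window. Suppose that $b_1,\dots,b_r$ have been fed. The earlier polls then spell a word in $b_1^+\cdots b_r^+$. The letters $a_i$ of the completed windows form a subsequence of this word that meets every block. Hence $b_1\cdots b_r$ is a prefix of $w^*$.

The flips of the automaton are independent of all clocks. So the reader of $\Aut_j$ accepts with probability at most $Pr[\Aut_j\text{ accepts }w^*]+O(1/B)$. Lemma~\ref{lem:automata}(b) finishes the proof.\qed
\end{proof}

\subsection{Selecting the mode with one rate}

We combine the modes into a simple pMA with one rate parameter $x$. Put $\kappa=B^{26}$, $\Lambda=B^{41}$ and $\Region=[1,\kappa^{4M-4}]$.

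A \emph{selector} is a chain of Markovian states $r=0,\dots,2M-3$. State $r$ returns the number $r$ at rate $\Lambda\kappa^{2r+1}$, and passes on at rate $\Lambda x$. Passing the last state returns $2M-2$. Comparing the rates gives the following, each except with probability $O(M/\kappa)$:
\begin{itemize}
\item for $x\in[\kappa^{2r},\kappa^{2r+2}]$, the selector returns $r$ or $r+1$;
\item for $x\in[\kappa^{2r},2\kappa^{2r}]$, it returns $r$.
\end{itemize}
The pMA runs a copy of the selector at the start, and a separate copy after each action $b$ in each $z\in Z$. An odd result leads to \emph{accept}. The result $2e$ starts mode $e$, or executes its response to $(z,b)$, respectively. Undefined responses reject. Constant coin flips use probabilistic states with one action. The coin of bias $p$ is a race between rates $\Lambda x$ and $\Lambda$ to two fresh states, so that $p=x/(1+x)$. The construction takes polynomial time and has no cycle of probabilistic states.

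To compare this pMA with an idealized mode, drive the waiting states of both by the same Poisson processes in absolute time. Their total rate is at most $2B^{15}$, so the expected number of selector calls up to time $t$ is $O(B^{24})$. The probability that some call returns a number other than those listed above is $O(B^{24}M/\kappa)=O(1/B)$. A call, together with a subsequent race for the coin, has expected duration at most $2M/\Lambda$. So the probability that a Poisson event falls within a call is $O(B^{24}B^{15}M/\Lambda)=O(1/B)$. Outside these events, both systems poll in the same states at exactly the same times, and we can give them the same answers.

Up to probability $O(1/B)$, we conclude the following.
\begin{itemize}
\item For every $x\in\Region$, the pMA behaves like one mode, except that it may accept early, and it ends before time $t$.
\item For $x\in[\kappa^{4e},2\kappa^{4e}]\cap\Region$, it behaves exactly like mode $e$. For $e=0$, this range realizes every $p\in[1/2,2/3]$.
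\end{itemize}
Now apply Lemma~\ref{lem:modes}. If $\Psi$ is satisfiable, some $\sigma\in\TP$ reaches \emph{accept} within time $t$ with probability at least $1-\gamma$ for all $x$. Otherwise, every scheduler reaches \emph{reject} within time $t$ with probability at least $1-\gamma$ for some $x$. Taking $G=\{\mathit{reject}\}$ proves hardness for $\val^{\TP}_r$, and $G=\{\mathit{accept}\}$ proves it for $\val^{\TP}_a$.

\section{Conclusion}\label{sec:conclusion}

For simple pMA with a fixed number of parameters, the exponential cost of discretization can be avoided in approximate feasibility, demonic verification and synthesis. It can also be avoided for the robust and angelic-aid relations, provided that schedulers may randomize and use the history. For total-time positional schedulers, no polynomial-time algorithm approximates these two values within any constant below $1/2$, even with one parameter.

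\paragraph{Future work.}
The exponents in Theorem~\ref{thm:upper} are large, and we have not implemented the algorithm. It returns the value but no scheduler for the whole region, because Lemma~\ref{lem:grid} passes through the minimax theorem. It also does not cover the general multi-affine functions of~\cite{GVW26}, whose likelihoods are not determined by a fixed number of counts. Theorem~\ref{thm:lower} gives a lower bound for that larger class as well.

\appendix

\section{Moving the deadline}\label{app:deadline}

We prove Lemma~\ref{lem:deadline}. Put $\delta=u/H$. \emph{Slot} $k$ is the interval $(k\delta,(k+1)\delta]$, and $S_k$ is the Markovian state occupied at time $k\delta$. For an index $J$, let $J^+$ be the least $k>J$ within the horizon such that $S_k=S_J$. If there is none, we call $J$ \emph{final} and set $J^+=\infty$. Every run has at most $n$ final indices.

\paragraph{The value $\rho^-$.}
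Let $\sigma$ be a scheduler for the horizon $H\delta$. The scheduler $\sigma'$ picks $J\in\{0,\dots,H-1\}$ uniformly and follows $\sigma$. At time $J^+\delta$, it erases the slots $J,\dots,J^+-1$ from its history, sets its clock back accordingly, and keeps following $\sigma$.

The index $J$ is final with probability at most $n/H$. Given $J$, the seed and the history up to $J\delta$, the continuation after the erasure is independent of the erased part and has the law of a continuation under $\sigma$, by memorylessness. So the probability that $J$ is not final and the edited run reaches $G$ by time $H\delta$ is at most $f^u_\sigma(v)$. Real time $(H+1)\delta$ corresponds to an edited time of at most $H\delta$. Therefore $f^{u+\delta}_{\sigma'}(v)\leq f^u_\sigma(v)+n/H$ for all $v$.

\paragraph{A finite net.}
Non-zenoness implies that, under any scheduler, $\PS$ is left within $n$ steps with probability at least $2^{-\ell^{O(1)}}$. So the expected number of transitions up to time $2t$ is at most $2^{\ell^{O(1)}}$. Coupling the runs for two valuations until they first differ shows that all functions $f^{u'}_\sigma$ with $u'\leq2t$ have Lipschitz constant $2^{\ell^{O(1)}}$. Hence there is a finite $X_0\subseteq X$ with $\ln|X_0|\leq(\ell/\eps)^{O(1)}$ such that every point of $X$ has a point of $X_0$ at which each of these functions differs by at most $\eps/2$.

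\paragraph{The value $\rho^+$.}
It suffices to prove the claim for $X_0$ with error $\eps/2$. By the minimax theorem, it suffices to compare the optimal \emph{average} probabilities under an arbitrary prior $\mu$ on $X_0$. Let $v\sim\mu$, and let $\sigma$ be a scheduler for the horizon $(H+1)\delta$. For an average, we may assume that $\sigma$ does not use its seed.

The scheduler $\sigma'$ picks $J\in\{0,\dots,H\}$ uniformly and follows $\sigma$ up to time $J\delta$. The \emph{stretch} of $J$ consists of the slots $k$ with $J\leq k<J^+$ and $k\leq H$. The scheduler samples the stretch from its conditional law given the history, under $\mu$ and $\sigma$. It appends the sample to its history, advances its clock accordingly, and keeps following $\sigma$. If the sample makes $J$ final, it acts arbitrarily.

Suppose first that the stretch were sampled using the true $v$. The edited run would then have the law of a run under $\sigma$. Unless $J$ is final, the real run would be at least one slot shorter and end in the same state. The real run would thus reach $G$ by time $u$ with probability at least $\E f^{u+\delta}_\sigma(v)-n/H$.

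It remains to bound the effect of not knowing $v$. Let $\omega_k$ be the history up to time $k\delta$ under $\mu$ and $\sigma$. For fixed $J$, the divergence between the two joint laws of $v$, $\omega_J$ and the stretch is the conditional mutual information $I_J$ between $v$ and the stretch, given $\omega_J$. Let $\iota_k(\omega_k)\geq0$ be the mutual information between $v$ and slot $k$, conditioned on the particular history $\omega_k$. The event $J\leq k<J^+$ is determined by $\omega_k$. For each $k$ and $\omega_k$, it holds for at most $n$ indices $J$, namely the last visit to each state. The chain rule gives
\[
\sum_JI_J=\sum_J\sum_{k=J}^{H}\E\bigl[\mathbf{1}_{k<J^+}\,\iota_k(\omega_k)\bigr]\leq n\sum_{k=0}^H\E\,\iota_k(\omega_k)\leq n\ln|X_0| .
\]
By the inequalities of Pinsker and Jensen, the average distance between the two experiments is at most $\sqrt{n\ln|X_0|/H}$. Hence
\[
\E f^u_{\sigma'}(v)\geq\E f^{u+\delta}_\sigma(v)-n/H-\sqrt{n\ln|X_0|/H}.
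\]
A suitable $H\leq(\ell/\eps)^{O(1)}$ makes the loss at most $\eps/2$, for all $X$.\qed

\section{Rounding a prior to the grid}\label{app:grid}

We prove Lemma~\ref{lem:grid}. We think of the flips of each coin as being read from an independent stream, grouped into rounds as in Section~\ref{ss:memory}.

\begin{lemma}\label{lem:rounds}
Consider the first $N$ rounds of a coin with log-odds $y$. Let $T$ and $T'$ be the total lengths of their first and second halves, and put $\hat y=\ln(T'/T)$.
\begin{itemize}
\item[(a)] For $0<\Delta\leq1$, we have $Pr[|\hat y-y|>\Delta]=O(1/(N\Delta^2))$.
\item[(b)] The laws of these rounds under $y$ and $y'$ have distance $O(\sqrt N|y-y'|)$.
\end{itemize}
\end{lemma}
\begin{proof}
The variables $pT/N$ and $(1-p)T'/N$ have mean $1$ and variance at most $1/N$, which gives (a). For (b), assume $|y-y'|\leq1$. The function $\ln(1+e^y)$ has second derivative $p(1-p)$, which changes by a factor of at most $e$ between $y$ and $y'$. So one flip has divergence $O(p(1-p)(y-y')^2)$. A round has expected length $1/(p(1-p))$, and Wald's identity and Pinsker's inequality give the claim.\qed
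\end{proof}

We use the following scales:
\begin{gather*}
\Delta_0=\eps/m,\qquad\Delta_1=\eps\Delta_0,\qquad N_1=\lceil\eps^{-3}\Delta_1^{-2}\rceil,\qquad\Delta_2=\eps/N_1,\\
\Delta_3=\eps\Delta_2,\qquad N_2=\lceil\eps^{-3}\Delta_3^{-2}\rceil,\qquad w=\eps/N_2 .
\end{gather*}
The inequality $\rho(\Gamma)\leq\rho(\Ybox)$ is clear. For the other one, fix a coordinate $i$. Write $y\in[a,b]$ for its value and $z$ for the other coordinates, and put $L=b-a$. Given a prior $\mu$ on $\Ybox$, we construct a prior $\mu'$ with $y\in\Gamma_i$, with the same law of $z$, and with
\begin{equation}\label{eq:round}
V(\mu)\leq V(\mu')+O(\eps).
\end{equation}
Applying this to each coordinate in turn and using~\eqref{eq:minimax} proves the lemma. Throughout, we use that $V$ differs on two priors by at most their distance. Schedulers that are nearly optimal for a prior are taken to be deterministic.

\paragraph{Short intervals.}
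Suppose $L\leq\Delta_1$. Let $\mu_1$ be the average of $\mu^\zeta$ for $\zeta$ uniform in $[0,\Delta_0]$. By concavity and Lemma~\ref{lem:perturb}(a), $V(\mu_1)\geq e^{-\eps}V(\mu)$. Let $\nu$ be the law of $z$, and let $\alpha$ be uniform on $[a,a+\Delta_0]$. Then $\mu_1$ has distance at most $L/\Delta_0\leq\eps$ from $\alpha\otimes\nu$. By Lemma~\ref{lem:perturb}(b), the prior $\mu'=\delta_a\otimes\nu$ satisfies~\eqref{eq:round}. From now on, let $L>\Delta_1$.

\paragraph{Step 1: adding noise.}
Let $r(y)$ be $(y-a)/L$ truncated to $[0,1]$, and let $U_y$ be the uniform law on $[-\Delta_2r(y),\Delta_2(1-r(y))]$. For $y\in[a,b]$ and $\zeta\sim U_y$ we have $y+\zeta\in[a,b]$, because $\Delta_2\leq L$. The distance between $U_y$ and $U_{y'}$ is at most $|y-y'|/L$. Let $\mu_1$ be the law of $(y+\zeta,z)$, for $(y,z)\sim\mu$ and $\zeta\sim U_y$. We claim that $V(\mu)\leq V(\mu_1)+O(\eps)$.

Consider the following hybrid experiment. Draw $(y,z)\sim\mu$, and generate the first $N_1$ rounds of coin $i$ with log-odds $y$. Compute $\hat y$ from them, draw $\zeta\sim U_{\hat y}$, and generate the rest of the stream with log-odds $y+\zeta$. The joint law of $z$ and the stream has distance $O(\eps)$ from its law under $\mu_1$. Indeed, replacing $U_{\hat y}$ by $U_y$ costs at most $\eps+Pr[|\hat y-y|>\eps\Delta_1]=O(\eps)$. Generating the first rounds with $y+\zeta$ then costs $O(\sqrt{N_1}\Delta_2)=O(\eps)$. So a nearly optimal scheduler $\pi$ for $\mu_1$ has average risk at most $V(\mu_1)+O(\eps)$ in the hybrid experiment.

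Let $\omega$ be a history that ends as round $N_1$ is completed, with last state $s$ and posterior $\mu_\omega$ for $(y,z)$. Since $\omega$ determines $\hat y$, the variable $\zeta$ is independent of $(y,z)$ given $\omega$. Given $\omega$ and $\zeta$, the remaining risk of $\pi$ is thus at least
\[
V(s,\mu_\omega^\zeta)\geq e^{-m\Delta_2}V(s,\mu_\omega),
\]
by Lemma~\ref{lem:perturb}(a). Up to this point, the hybrid experiment agrees with the experiment for $\mu$. Following $\pi$ until round $N_1$ is completed, and then playing nearly optimally for $\mu_\omega$, proves the claim.

\paragraph{Step 2: flattening.}
Divide $[a,b]$ into cells of equal length between $\Delta_3/2$ and $\Delta_3$. Let $\mu_2$ arise from $\mu_1$ by resampling the $i$-th coordinate uniformly within its cell. The prior $\mu_1$ is a mixture of laws in which $z$ is constant and the $i$-th coordinate is uniform on an interval of length $\Delta_2$. Resampling changes such a law only in the two cells at the ends of the interval. So $\mu_1$ and $\mu_2$ have distance at most $2\Delta_3/\Delta_2=2\eps$. For $(y,z)\sim\mu_2$, given the cell $C$ of $y$, the variable $y$ is uniform in $C$ and independent of $z$.

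\paragraph{Step 3: rounding.}
Let $(y,z)\sim\mu_2$, let $y'$ be the point of $\Gamma_i$ closest to $y$, and let $\mu'$ be the law of $(y',z)$. We claim that $V(\mu_2)\leq V(\mu')+O(\eps)$.

In a second hybrid experiment, the first $N_2$ rounds of coin $i$ use $y$ and the rest of the stream uses $y'$. As $|y-y'|\leq w$, Lemma~\ref{lem:rounds}(b) shows that a nearly optimal scheduler $\pi$ for $\mu'$ has average risk at most $V(\mu')+O(\eps)$ in this experiment.

Condition on $C$ and on a history $\omega$ that ends in a state $s$ as round $N_2$ is completed. The likelihood of $\omega$ is a function of $y$ times a function of $z$. So the posterior of $(y,z)$ is a product $\alpha\otimes\nu$, with $\alpha$ supported in $C$. Given $y$ as well, the remaining risk of $\pi$ is at least
\[
V(s,\delta_{y'}\otimes\nu)\geq e^{-2m\Delta_3}V(s,\alpha\otimes\nu).
\]
Here we used Lemma~\ref{lem:perturb}(b) and $C\subseteq[y'-2\Delta_3,y'+2\Delta_3]$. Thus a scheduler that follows $\pi$ until round $N_2$ is completed, and is then told $C$, can achieve average risk $V(\mu')+O(\eps)$ under $\mu_2$.

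An actual scheduler uses the cell containing $\hat y$ in place of $C$. This cell is correct unless $y$ is within $\eps\Delta_3$ of the boundary of $C$, or $|\hat y-y|>\eps\Delta_3$. The first event has probability at most $4\eps$, and the second has probability $O(\eps)$ by Lemma~\ref{lem:rounds}(a). This proves the claim, and the three steps together give~\eqref{eq:round}.\qed

\section{Construction of the automata}\label{app:automata}

We prove Lemma~\ref{lem:automata}. Assume $k\geq1$, put $\Delta=2^{-k}/24$, and assign to clause $c$ the bias $p_c=1/2+4\Delta c\in[1/2,2/3]$.

\paragraph{Comparing the bias with a threshold.}
Let $\varphi=(\sqrt5-1)/2$. Two levels of NAND gates on independent inputs map the probability $z$ of a one to $g(z)=2z^2-z^4$, and
\[
g(z)-\varphi=(z-\varphi)\bigl(1+z(1-z)(z+1+\varphi)\bigr).
\]
On $[0.1,0.9]$, the map $g$ thus increases the distance from $\varphi$ by a factor of at least $1.1$ and preserves the side. Moreover, $g(z)\leq z/5$ for $z\leq0.1$, and $1-g(z)\leq0.4(1-z)$ for $z\geq0.9$.

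For a threshold $a=p_c\pm\Delta$, choose a dyadic $b\in(0,1)$ with $O(k)$ digits and $|b-(2\varphi-a)|\leq\Delta/2$. Let each leaf be one with probability $(p+b)/2$. If $|p-a|\geq\Delta$, this probability is at least $\Delta/4$ away from $\varphi$, on the side on which $p$ lies of $a$. So for some $r=O(k+\log(1/\gamma))$, the complete NAND tree of depth $2r$ outputs the truth value of $p>a$ with error at most $\gamma2^{-k}/8$. The tree of depth $2r+1$ outputs that of $p<a$ with at most twice this error.

The \emph{test} for clause $c$ is the NAND of the trees for $p>p_c-\Delta$ and $p<p_c+\Delta$. It \emph{fires} if its output is zero. Up to error $3\gamma2^{-k}/8$, it fires when $p=p_c$, and it does not fire when $|p-p_c|\geq2\Delta$.

\paragraph{Executing tests.}
The automaton $\Aut_0$ has a one-bit register and executes instructions. One instruction clears the register. Three others overwrite it, with probability $1/2$, by $0$, by $1$, or by a flip of the $p$-coin. To produce a leaf, clear the register, apply the instructions for the digits of $b$ starting with the least significant one, and apply the instruction for the $p$-coin.

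A gate at distance $j$ from the root, whose subtrees have programs $w_1$ and $w_2$, has the program $w_1\,\mathsf{mid}_j\,w_2\,\mathsf{end}_j$. If the register is $0$ at $\mathsf{mid}_j$, the automaton skips all instructions up to the next $\mathsf{end}_j$ and then sets the register to $1$. Otherwise it continues, and negates the register at $\mathsf{end}_j$. It only has to remember the index $j$ while skipping, so $O(r)$ states suffice.

A last instruction follows each test and records whether it fired. The automaton counts firings up to three, and accepts if there are fewer than three.

\paragraph{Enforcing the program.}
A nondeterministic machine goes through the variables in order and guesses a value for each. For every clause, and every literal occurrence in it that the current guess falsifies, it prints the test of that clause. The machine uses polynomial space and halts within exponentially many steps.

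Encode a halting computation as the sequence of its configurations followed by $\$$, with a separator between any two symbols. Let $L$ bound the length of these words. As shown by Kozen~\cite{Koz77}, they form the intersection of the languages of polynomially many deterministic automata of polynomial size, each of which checks the format or a constant-size window of tape positions across consecutive configurations. These automata are $\Aut_1,\dots,\Aut_J$. We arrange that the control state of a configuration determines the instruction printed in that step, if any. The automaton $\Aut_0$ executes this instruction and ignores all other symbols except $\$$.

\paragraph{Correctness.}
For a satisfying assignment, each clause is tested at most twice. For any $p$, at most one clause has $|p-p_c|<2\Delta$. Except with probability $2\cdot2^k\cdot3\gamma2^{-k}/8=3\gamma/4$, no test of another clause fires, and $\Aut_0$ accepts. If $\Psi$ is unsatisfiable, every computation tests some clause $c$ three times. At $p=p_c$, all three tests fire except with probability $9\gamma2^{-k}/8\leq\gamma$. Carrying out the construction with $\gamma/2$ in place of $\gamma$ gives the lemma.\qed

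\section{Membership in NEXP}\label{app:nexp}

Let $\lambda\geq1$ bound the exit rates on $\Region$, and choose $\eps<(1-2\gamma)/10$. A \emph{rule} $a$ selects one enabled action in each probabilistic state, and there are at most $|A|^n$ rules. Eliminating the probabilistic states under $a$ gives a generator matrix $Q_a(v)$ on $\MS$ with row-sum norm at most $2\lambda$. A scheduler in $\TP$ assigns a rule to each point in time. Its rule at time $0$ determines the initial distribution on $\MS$, and we keep that rule.

Consider a time interval of length $\delta\leq1/\lambda$ in which rule $a$ is used for a total time $\tau_a$. Uniformly in $v$, the transition matrix of this interval is
\[
I+\sum_a\tau_aQ_a(v)+O(\lambda^2\delta^2).
\]
Use the rules one after another instead, with durations rounded to multiples of $\delta/D$ that sum to $\delta$. This changes the matrix by $O(\lambda^2\delta^2+\lambda\delta|A|^n/D)$. As the matrices are stochastic, the errors of the $t/\delta$ intervals add up to $O(\lambda^2t\delta+\lambda t|A|^n/D)$. This is at most $\eps$ for suitable exponentially large $1/\delta$ and $D$.

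Hence every scheduler in $\TP$ is matched within $\eps$, at all valuations simultaneously, by a piecewise constant scheduler of exponential size. We guess such a scheduler. We then evaluate it to precision $\eps$ at each point of the exponential net of Appendix~\ref{app:deadline}, which takes exponential time. Comparing the largest result (for $\val^{\TP}_r$) or the smallest result (for $\val^{\TP}_a$) with $1/2$ decides the two problems. This completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
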